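\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{On parametric rules and triangular norms in multi-issue problems with crossed claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the division of several resources when each agent has a single claim, which is charged to all the resources she needs. For one resource, Young's theorem identifies the continuous and consistent rules that treat equals equally with the parametric rules. We prove a counterpart for crossed claims. A rule satisfies Pareto efficiency, consistency, continuity, replication invariance and a limit form of equal treatment if and only if it assigns a level to each resource, combines the levels of each agent's resources by a continuous triangular norm, and pays according to a parametric schedule. Once indistinguishable levels are merged, the schedule and the norm are unique up to a relabeling of levels. The family contains the constrained proportional awards rule, max-min fairness and network utility maximization. Under the same axioms, we determine all extensions of the proportional rule and of the Talmud rule.
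\end{abstract}

\section{Introduction}\label{intro}

In a bankruptcy problem, a divisible resource must be shared among agents whose claims add up to more than is available (O'Neill, 1982; Aumann and Maschler, 1985). Many rules have been proposed (see Thomson, 2019), and a theorem of Young (1987) organizes much of the subject. It says that a rule is continuous, is consistent and treats equals equally exactly when it is \emph{parametric}: each award is a fixed function of the agent's claim and of a common level, and the level rises until the resource runs out. Kaminski (2006) extends the theorem to more general descriptions of the agents, still with one resource.

There are several models with more than one issue. Calleja et al. (2005) keep a single resource and give each agent one claim per issue. Moulin and Sethuraman (2013) consider resources that are substitutes, and find that most parametric rules have no consistent extension to their model. In the problems with \emph{crossed claims} of Acosta-Vega et al. (2022a), the resources are complements: each agent has one claim, and her award is charged to every issue that she claims. This model has been studied one rule at a time. Acosta-Vega et al. (2022a, 2022b, 2022c) extend, respectively, the constrained equal awards rule, the proportional rule, and the priority and random arrival rules. The second of these papers, which is our starting point, asks what proportionality should mean with crossed claims. It characterizes one answer, the constrained proportional awards rule (CPA), and proposes the Talmud rule for further study.

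The same constraints describe flows that share the links of a network. The standard solutions there are max-min fairness (Bertsekas and Gallager, 1992) and the maximization of a sum of concave utilities (Kelly et al., 1998; Mo and Walrand, 2000). Characterizations such as that of Borst et al. (2012) choose among utility functions, taking maximization as given. An additive objective is derived from axioms by Lensberg (1987) for bargaining problems, and by Csisz\'ar (1991) for linear inverse problems. Both use much richer families of feasible sets, and their conclusion does not carry over to crossed claims: CPA satisfies the five axioms below but is not an additive rule.

In this paper, we obtain a counterpart of Young's theorem for crossed claims. A \emph{constrained parametric rule} gives each issue a level in $[0,1]$, equal to $1$ if the issue is not exhausted. The levels of the issues that an agent claims are combined by a continuous triangular norm, that is, a continuous, monotone, commutative and associative operation with neutral element $1$. The agent is then paid as in a parametric rule. We characterize these rules by five properties. \emph{Pareto efficiency} says that no award can be raised without lowering another. \emph{Consistency} says that the departure of some agents with their awards does not affect the rest. \emph{Continuity} refers to changes in claims and amounts. \emph{Replication invariance} says that copying all agents, and multiplying the amounts accordingly, changes no award. For one issue, these four properties are equivalent to Young's. The fifth, \emph{equal treatment in the limit}, says that two competing groups of $n$ and $n+1$ agents with the same claim are treated almost equally when $n$ is large.

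The characterization is Theorem \ref{main}. Theorem \ref{unique} shows that the representation is essentially unique, so the rules satisfying the five axioms are completely classified. Every continuous triangular norm occurs in the classification. Among these rules we then find all extensions of the proportional and Talmud rules. One more axiom selects the minimum, as in CPA, and a different one selects the product, which gives utility maximization. If the fifth axiom is dropped, we obtain exactly the locally uniform limits of the rules based on the product.

Section \ref{model} describes the model. Section \ref{rules} defines the constrained parametric rules, and Section \ref{properties} presents their properties. Section \ref{char} contains the characterization, and Section \ref{conseq} its consequences. Section \ref{conc} gives some final remarks.

\section{Allocation problems with crossed claims}\label{model}

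Issues and claimants are named by positive integers. A \emph{problem} is a tuple $P=(\I,N,E,c,\alpha)$. Here $\I$ is a finite set of issues with amounts $E=(e_i)\in\R_+^{\I}$, $N$ is a finite nonempty set of claimants with claims $c\in\R_+^N$, and $\alpha(j)\subseteq\I$ is the set of issues claimed by $j$. We write $\mathcal{MAC}$ for the set of problems, $N_i=\{j\in N:i\in\alpha(j)\}$, and $x(S)=\sum_{k\in S}x_k$ for any vector $x$. The symbol $\|\cdot\|$ denotes the supremum norm. The set of \emph{feasible allocations} is
$$
A(P)=\{x\in\R^N: 0\le x\le c,\ x(N_i)\le e_i \text{ for all } i\in\I\}.
$$
Issue $i$ is \emph{exhausted} by $x$ if $x(N_i)=e_i$, and it is \emph{abundant} if $e_i\ge c(N_i)$.

Acosta-Vega et al. (2022b) discard abundant issues from the problem. Such issues reappear when claimants leave, so we admit them and place the convention in the definition of a rule. Thus a \emph{rule} is a map $R$ that selects $R(P)\in A(P)$ for each $P\in\mathcal{MAC}$, and whose value does not change when an abundant issue is deleted.

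A \emph{schedule} is a continuous function $f:\R_+\times[0,1]\to\R_+$ that is nondecreasing in its second argument and satisfies $f(\gamma,0)=0$ and $f(\gamma,1)=\gamma$ for every claim $\gamma$. In a one-issue problem with amount $e\le c(N)$, the \emph{parametric rule} with schedule $f$ awards $f(c_j,\lambda)$ to $j$, where the level $\lambda$ makes the awards add up to $e$. With the convention that a positive number divided by $0$ is $\infty$, three examples are:
\begin{itemize}
\item the proportional rule, $f(\gamma,\lambda)=\gamma\lambda$;
\item the constrained equal awards rule, $f(\gamma,\lambda)=\min\{\gamma,\lambda/(1-\lambda)\}$;
\item the Talmud rule, $f(\gamma,\lambda)=\min\{\gamma/2,\lambda/(1-2\lambda)\}$ for $\lambda\le1/2$, and $f(\gamma,\lambda)=\gamma-f(\gamma,1-\lambda)$ for $\lambda>1/2$.
\end{itemize}

\section{The constrained parametric rules for $\mathcal{MAC}$ problems}\label{rules}

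With several issues, each issue needs its own level, and we must say how the levels combine. A \emph{triangular norm}, or \emph{t-norm}, is a commutative and associative operation $T$ on $[0,1]$ that is nondecreasing in each argument and satisfies $T(\lambda,1)=\lambda$. In particular, $T\le\min$. The minimum, the product $\Pi$ and the \L ukasiewicz norm $\max\{0,\lambda+\mu-1\}$ are continuous t-norms. We apply $T$ to any finite list of levels, with value $1$ on the empty list. We write $T(\lambda_S)$ for its value on $(\lambda_i)_{i\in S}$, and $\lambda^{[k]}$ for its value on $k$ copies of a number $\lambda$.

\begin{definition}\label{def}
Let $f$ be a schedule and $T$ a continuous t-norm. A vector $\lambda\in[0,1]^{\I}$ \emph{clears} $P\in\mathcal{MAC}$ if the awards
$$
x_j=f\bigl(c_j,T(\lambda_{\alpha(j)})\bigr),\qquad j\in N,
$$
satisfy
\begin{equation}\label{clear}
x(N_i)\le e_i\quad\text{and}\quad(1-\lambda_i)\bigl(e_i-x(N_i)\bigr)=0\qquad\text{for all } i\in\I.
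\end{equation}
The \emph{constrained parametric rule} $R^{f,T}$ selects these awards.
\end{definition}

To show that this is well defined, we use the structure theorem of Mostert and Shields (1957) and Ling (1965); see Klement et al. (2000, Chapter 5). Let $T$ be a continuous t-norm, and call $b$ \emph{idempotent} if $T(b,b)=b$. The idempotents form a closed set containing $0$ and $1$, and $T(\lambda,\mu)=\lambda$ whenever $\lambda\le b\le\mu$ for some idempotent $b$. For each maximal open interval $(a,b)\subset[0,1]$ without idempotents, there is a continuous strictly decreasing $t:[a,b]\to[0,\infty]$ with $t(b)=0$ such that
$$
T(\lambda,\mu)=\tau\bigl(t(\lambda)+t(\mu)\bigr)\ \text{ on }[a,b]^2,\qquad\text{where }\tau(p)=t^{-1}(\min\{p,t(a)\}).
$$
Extending $t$ by zero on $[b,1]$, we therefore have
\begin{equation}\label{gen}
\min\{b,T(\lambda_S)\}=\tau\Bigl(\sum_{i\in S}t(\lambda_i)\Bigr)\quad\text{if }\lambda_i\ge a\text{ for all }i\in S.
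\end{equation}

\begin{proposition}\label{well}
Every problem has a clearing vector, and all its clearing vectors give the same awards. Moreover, $R^{f,T}$ is a rule.
\end{proposition}

\begin{proof}
\emph{Existence.} Let $F_i(\lambda)$ be the total award of $N_i$ at $\lambda$. By Brouwer's theorem, the map whose $i$th coordinate is the point of $[0,1]$ nearest to $\lambda_i+e_i-F_i(\lambda)$ has a fixed point $\lambda$. If $F_i(\lambda)>e_i$, then $\lambda_i=0$ and so $F_i(\lambda)=0$, which is impossible. If $F_i(\lambda)<e_i$, then $\lambda_i=1$. Hence $\lambda$ clears $P$.

\emph{Uniqueness.} Let $\lambda$ and $\mu$ clear $P$ with awards $x\ne y$. Put
$$
J=\{j:x_j\ne y_j\},\quad \I_J=\bigcup_{j\in J}\alpha(j),\quad \ell_j=T(\lambda_{\alpha(j)}),\quad m_j=T(\mu_{\alpha(j)}).
$$
For $j\in J$, the numbers $x_j-y_j$ and $\ell_j-m_j$ have the same sign. Let $\theta$ be the least of all $\ell_j$ and $m_j$ with $j\in J$. By symmetry, assume that $\theta=\ell_{j_0}$ with $j_0\in J$. Then $\theta<m_{j_0}\le1$.

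Suppose that $\lambda_i\le\theta$ for some $i\in\I_J$. Every $j\in N_i\cap J$ then has $\ell_j\le\theta\le m_j$, so $x(N_i)<y(N_i)\le e_i$. Since $\lambda_i<1$, this contradicts \eqref{clear}. The same argument applies to $\mu$. Thus $\lambda_i,\mu_i>\theta$ on $\I_J$.

Let $\lambda^*=\min_{i\in\alpha(j_0)}\lambda_i>\theta$. An idempotent that is at most $\lambda^*$ is at most $T(\lambda_{\alpha(j_0)})=\theta$. Hence $\lambda^*$ lies in a maximal interval $(a,b)$ without idempotents, and $a\le\theta<b$. For $i\in\I_J$, the numbers $p_i=t(\lambda_i)$ and $q_i=t(\mu_i)$ are finite, and
$$
\sum_{j\in J}(x_j-y_j)\bigl(p(\alpha(j))-q(\alpha(j))\bigr)=\sum_{i\in\I_J}(p_i-q_i)\bigl(x(N_i)-y(N_i)\bigr).
$$
A term on the left is zero if $\min\{\ell_j,m_j\}\ge b$. Otherwise it is negative by \eqref{gen}, and this is the case for $j_0$. Every term on the right is nonnegative, because $p_i>q_i$ implies $\lambda_i<1$ and thus $x(N_i)=e_i$, and symmetrically. This is a contradiction.

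Finally, a vector that clears a problem still clears it after an abundant issue is added with level $1$. So $R^{f,T}$ is a rule.
\end{proof}

On one-issue problems, $R^{f,T}$ is the parametric rule with schedule $f$. For $f(\gamma,\lambda)=\gamma\lambda$ and $T=\min$ we obtain CPA. Indeed, CPA pays a growing common proportion of the claims and stops each claimant when one of her issues runs out, so we may take as $\lambda_i$ the proportion at which issue $i$ runs out, or $1$ if it never does. Other norms give other meanings to proportionality. Take two issues of amount $1$ and three claimants with claim $1$, who claim the first issue, the second, and both. The third claimant receives $1/2$ under the minimum, $(3-\sqrt5)/2$ under the product, and $1/3$ under the \L ukasiewicz norm. The constrained equal awards schedule with $T=\min$ gives max-min fairness.

We call the rules $R^{f,\Pi}$ \emph{additive}. In terms of the \emph{prices} $p_i=-\log\lambda_i$, claimant $j$ receives $f(c_j,\exp(-p(\alpha(j))))$, and only exhausted issues have positive prices. These are the rules of network utility maximization. To see this, put
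$$
u(\gamma,x)=\int_x^\gamma\log\min\{\lambda:f(\gamma,\lambda)\ge y\}\,dy,\qquad 0\le x\le\gamma.
$$
This function is strictly increasing and strictly concave in $x$, possibly with value $-\infty$ at $0$. For finite $q\ge0$, the only maximizer of $u(\gamma,x)-qx$ is $f(\gamma,\exp(-q))$. If all amounts are positive, then \eqref{clear} forces all prices to be finite. For $x=R^{f,\Pi}(P)$ and any other feasible $y$ we then have
$$
\sum_j\bigl(u(c_j,y_j)-u(c_j,x_j)\bigr)<\sum_ip_i\bigl(y(N_i)-x(N_i)\bigr)\le0.
$$
Conversely, let $u$ be finite, jointly continuous, and strictly increasing and strictly concave in $x$. Then the maximizers of $u(\gamma,x)-qx$ define a schedule, whose additive rule maximizes $\sum_ju(c_j,x_j)$.

\section{Properties}\label{properties}

The first two properties are those used by Acosta-Vega et al. (2022b).

\begin{axiom}[PEFF]
A rule $R$ satisfies \emph{Pareto efficiency} if, for every $P$, the only $y\in A(P)$ with $y\ge R(P)$ is $R(P)$.
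\end{axiom}

Equivalently, every claimant is paid in full or claims an exhausted issue.

\begin{axiom}[CONS]
A rule $R$ satisfies \emph{consistency} if, whenever $x=R(P)$ and $\varnothing\ne N'\subseteq N$, we have $x|_{N'}=R(\I,N',E',c|_{N'},\alpha|_{N'})$, where $e_i'=e_i-x(N_i\setminus N')$.
\end{axiom}

The third property is Young's continuity. It also applies at the points where an issue becomes abundant.

\begin{axiom}[CONT]
A rule $R$ satisfies \emph{continuity} if, for each fixed $(\I,N,\alpha)$, it is continuous in $(E,c)$.
\end{axiom}

A \emph{$k$-replica} of $P$ is a problem $P'=(\I,N',kE,c',\alpha')$ together with a $k$-to-one map $\sigma$ from $N'$ onto $N$, such that $c'_l=c_{\sigma(l)}$ and $\alpha'(l)=\alpha(\sigma(l))$. We call $l$ a \emph{copy} of $\sigma(l)$.

\begin{axiom}[REP]
A rule $R$ satisfies \emph{replication invariance} if $R_l(P')=R_{\sigma(l)}(P)$ for every $P$, every $k\ge1$, every $k$-replica $P'$ of $P$ and every $l\in N'$.
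\end{axiom}

The case $k=1$ says that the names of claimants do not matter. So REP implies \emph{equal treatment of equals} (ETE): claimants with the same claim and the same issues receive the same award. Parametric rules satisfy REP. Hence, on one-issue problems, the four axioms above are equivalent to those of Young (1987).

The fifth property concerns only problems with several issues. Let $K(m,n;\gamma,\gamma',e)$ be the problem with a group of $m$ claimants with claim $\gamma$ and a group of $n$ claimants with claim $\gamma'$. Each pair formed by one member of each group has its own issue, of amount $e$, claimed by that pair alone. Claimants and issues are numbered consecutively. If $m=n$ and $\gamma=\gamma'$, the two groups are in symmetric positions. We require that one extra member have little effect when the groups are large.

\begin{axiom}[ETL]
A rule $R$ satisfies \emph{equal treatment in the limit} if, whenever $0<e<2\gamma$, the largest difference between two awards in $K(n,n+1;\gamma,\gamma,e)$ tends to $0$ as $n\to\infty$.
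\end{axiom}

\begin{theorem}\label{suff}
Every constrained parametric rule satisfies PEFF, CONS, CONT, REP and ETL.
\end{theorem}

\begin{proof}
We use the uniqueness in Proposition \ref{well} throughout.
\begin{itemize}
\item (PEFF) If no issue of $j$ is exhausted, then $T(\lambda_{\alpha(j)})=1$ and $j$ is paid in full.
\item (CONS and REP) A vector that clears $P$ also clears its reduced problems and its replicas.
\item (CONT) Clearing vectors lie in a compact set, and conditions \eqref{clear} are preserved under limits of $(E,c,\lambda)$.
\item (ETL) Choose $\lambda\in[0,1]$ with $f(\gamma,\lambda^{[n]})+f(\gamma,\lambda^{[n+1]})=e$. This common level clears $K(n,n+1;\gamma,\gamma,e)$, and the two summands are the awards. The numbers $\lambda^{[k]}$ are nonincreasing in $k$ and lie in $[0,1]$, so $\lambda^{[k]}-\lambda^{[k+1]}\le1/n$ for some $0\le k<n$. Now
$$
\lambda^{[n]}=T(\lambda^{[k]},\lambda^{[n-k]})\quad\text{and}\quad\lambda^{[n+1]}=T(\lambda^{[k+1]},\lambda^{[n-k]}).
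$$
The result follows from the uniform continuity of $T$ and $f(\gamma,\cdot)$.\qedhere
\end{itemize}
\end{proof}

\section{Characterization}\label{char}

We now prove the converse of Theorem \ref{suff}. We first match the rule with an additive rule on any finite set of problems. The prices of these additive rules need not converge as the set grows. We therefore change their scale in a way that gives compactness, and the t-norm appears as the limit of the addition of prices. Three lemmas prepare the argument.

\begin{lemma}\label{issues}
Let $R$ satisfy CONS, CONT and REP, and let $x=R(P)$.
\begin{enumerate}
\item[(a)] Deleting issues that $x$ does not exhaust leaves the allocation unchanged.
\item[(b)] Adding issues whose constraints $x$ satisfies leaves the allocation unchanged.
\item[(c)] If $Q$ has the same claimants and claims as $P$, $x\in A(Q)$ and $R(Q)\in A(P)$, then $R(Q)=x$. In particular, the names of issues do not matter.
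\end{enumerate}
\end{lemma}

\begin{proof}
Take a $k$-replica that contains $N$, with $\sigma$ equal to the identity on $N$, and reduce it to $N$. By REP and CONS, $x$ is still selected when the amounts are $x(N_i)+k(e_i-x(N_i))$. The exhausted issues keep their amounts, and the others are abundant for large $k$. This proves (a) in the case where \emph{all} unexhausted issues are deleted.

For (b), it suffices to add one issue, claimed by a set $S$. Let $y(e)$ be the allocation when its amount is $e$, and let $D=\{e>x(S):y(e)=x\}$. The set $D$ contains all large $e$, and it is closed in $(x(S),\infty)$ by CONT. On an interval around any point of $D$, the new issue is not exhausted by $y(e)$. By the previous paragraph, $y(e)$ is then the allocation of a problem obtained from $P$ by deleting issues. So $y$ is continuous and takes finitely many values on that interval, and hence is constant there. Thus $D$ is also open, and $D=(x(S),\infty)$. The case $e=x(S)$ follows from CONT.

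The general case of (a) follows by deleting all unexhausted issues and restoring some of them by (b).

For (c), suppose first that $P$ and $Q$ have disjoint sets of issues. By (b), both $x$ and $R(Q)$ are the allocation of the problem that has all these issues. Applying this to a problem and a copy of it with new issue names shows that such names do not matter. The general case follows.
\end{proof}

The next lemma uses a theorem of the alternative in the manner of revealed preference theory (Afriat, 1967).

\begin{lemma}\label{finite}
Let $R$ satisfy PEFF, CONS, CONT and REP. For every finite set of problems there is a schedule $f$ such that $R=R^{f,\Pi}$ on that set. It can be chosen affine in the claim between consecutive claims occurring in those problems.
\end{lemma}

\begin{proof}
Rename claimants and issues so that the problems are disjoint, and form their union $P$. By CONS, both $R$ and any additive rule solve each part of $P$ separately. So it suffices to treat $P$. Let $x=R(P)$ and
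$$
U=\{j:x_j<c_j\},\qquad H=\{(j,k):c_j=c_k,\ x_j<x_k\}.
$$
We claim that there is $p\in\R_+^{\I}$, equal to zero on the unexhausted issues, with
\begin{equation}\label{prices}
p(\alpha(j))>0\ \text{ for } j\in U,\qquad p(\alpha(j))>p(\alpha(k))\ \text{ for }(j,k)\in H.
\end{equation}

Suppose not. Ville's theorem states that, for a real matrix $M$, either all coordinates of $Mp$ are positive for some $p\ge0$, or $M^{\top}\beta\le0$ for some nonzero $\beta\ge0$. So there are nonnegative numbers $\beta_j$ and $\beta_{jk}$, not all zero, such that
$$
d=\sum_{j\in U}\beta_j\mathbf 1_j+\sum_{(j,k)\in H}\beta_{jk}(\mathbf 1_j-\mathbf 1_k)
$$
satisfies $d(N_i)\le0$ for every exhausted issue $i$. Here $\mathbf 1_j$ is the $j$th unit vector.

In a sufficiently large replica $P'$, assign to each $j\in U$ a copy of $j$, and to each $(j,k)\in H$ a pair of copies $(j',k')$, using no copy twice. Starting from $x'=R(P')$, give an extra $\varepsilon\beta_j$ to the copy assigned to $j\in U$, and transfer $\varepsilon\beta_{jk}$ from $k'$ to $j'$ in each pair. Call the result $z$. For small $\varepsilon>0$ we have $z\in A(P')$, $z\ne x'$, and $z_{j'}<z_{k'}$ in each pair.

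Define a problem $Q$ with the claimants and claims of $P'$ and the following issues. Each pair $(j',k')$ shares an issue of amount $z_{j'}+z_{k'}$, and $j'$ also has a private issue of amount $z_{j'}$. Each claimant $l$ outside the pairs has a private issue of amount $z_l$. Then $x'\in A(Q)$.

We check that $R(Q)=z$. Outside the pairs this follows from PEFF. By CONS, each pair can be treated separately. If the private issue of $j'$ were not exhausted, we could delete it by Lemma \ref{issues}(a). Then ETE and PEFF would give $j'$ the award $(z_{j'}+z_{k'})/2>z_{j'}$, which is infeasible. So $j'$ receives $z_{j'}$, and $k'$ receives $z_{k'}$ by PEFF. Now Lemma \ref{issues}(c) gives $z=x'$, a contradiction. This proves the claim.

Let $\gamma$ be a claim occurring in $P$. By \eqref{prices}, the points $(0,0)$, $(1,\gamma)$ and $(\exp(-p(\alpha(j))),x_j)$, for $c_j=\gamma$, lie on the graph of a nondecreasing function. Define $f(\gamma,\cdot)$ by linear interpolation between them. Put $f(0,\cdot)=0$, and extend $f$ affinely between consecutive claims and proportionally beyond the largest. (If all claims are zero, take the proportional schedule.) Then $f$ is a schedule, and the prices $p$ clear $P$ with awards $x$.
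\end{proof}

Fix a rule $R$ that satisfies PEFF, CONS, CONT and REP. Let $G_n$ be the set of multiples of $2^{-n}$ in $[0,n]$. Let $\mathcal F_n$ be the finite set of problems with $\I,N\subseteq\{1,\dots,n\}$ and with all claims and amounts in $G_n$. Let $f_n$ be a schedule given by Lemma \ref{finite} for $\mathcal F_n$. Every problem with dyadic rational data belongs to $\mathcal F_n$ for all large $n$.

\begin{lemma}\label{claims}
For each integer $L\ge1$ there is a nondecreasing function $\omega_L$, with $\omega_L(\delta)\to0$ as $\delta\to0$, such that
$$
\|f_n(\gamma,\cdot)-f_n(\gamma',\cdot)\|\le\omega_L(|\gamma-\gamma'|)+2^{-n}
$$
for all $n\ge2L$ and $\gamma,\gamma'\in G_n\cap[0,L]$.
\end{lemma}

\begin{proof}
Consider the problems in which claimants $1$ and $2$ share the single issue $1$, the amount is at most $2L$, and the claims are at most $L$ and differ by at most $\delta$. Let $\omega_L(\delta)$ be the maximum of $|R_1-R_2|$ over them. By ETE and uniform continuity, $\omega_L(\delta)\to0$.

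Given $\lambda$, round $f_n(\gamma,\lambda)+f_n(\gamma',\lambda)$ down to a point $e$ of $G_n$. Choose $\mu\le\lambda$ with $f_n(\gamma,\mu)+f_n(\gamma',\mu)=e$. These two summands are the awards of $R$ in a problem of $\mathcal F_n$, so they differ by at most $\omega_L(|\gamma-\gamma'|)$. Passing from $\mu$ to $\lambda$ raises them by at most $2^{-n}$ in total.
\end{proof}

\begin{theorem}\label{main}
A rule satisfies PEFF, CONS, CONT, REP and ETL if and only if it equals $R^{f,T}$ for some schedule $f$ and some continuous t-norm $T$.
\end{theorem}

\begin{proof}
One direction is Theorem \ref{suff}. Let $R$ satisfy the axioms, take $f_n$ as above, and write $d_n(\gamma,p)=f_n(\gamma,\exp(-p))$ for $p\in[0,\infty]$.

\medskip
\emph{Step 1. Small relative changes in price have small effects.} We show that for each dyadic $\gamma>0$ and each $\varepsilon>0$ there is an integer $k\geq1$ such that, for all large $n$,
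\begin{equation}\label{relative}
d_n(\gamma,p)-d_n\bigl(\gamma,(1+1/k)p\bigr)\le\varepsilon\qquad\text{for all }p.
\end{equation}
Choose a finite set $D\subset(0,2\gamma)$ of dyadic numbers such that every point of $[0,2\gamma]$ is within $\varepsilon/2$ of $D$. By ETL, there is $k$ such that the awards in $K(k,k+1;\gamma,\gamma,e)$ differ by at most $\varepsilon/2$ for every $e\in D$. Let $n$ be so large that these problems belong to $\mathcal F_n$.

Put $v(p)=d_n(\gamma,p)$ and $w(p)=d_n(\gamma,(1+1/k)p)$. Both functions are continuous and nonincreasing, and their sum goes from $2\gamma$ to $0$. Given $p$, choose $q$ such that $e=v(q)+w(q)$ belongs to $D$ and is within $\varepsilon/2$ of $v(p)+w(p)$. The common price $q/k$ clears $K(k,k+1;\gamma,\gamma,e)$ with awards $v(q)$ and $w(q)$. So $v(q)-w(q)\le\varepsilon/2$. Since $v$ and $w$ move in the same direction,
$$
|v(p)-v(q)|+|w(p)-w(q)|\le\varepsilon/2,
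$$
and \eqref{relative} follows.

\medskip
\emph{Step 2. A new scale for prices.} List the positive dyadic numbers as $\gamma_1,\gamma_2,\dots$. Let $\nu_n$ be the probability measure on $(0,\infty)$ given by
$$
\nu_n\bigl((p,\infty)\bigr)=\sum_{r\ge1}2^{-r}\,\frac{d_n(\gamma_r,p)}{\gamma_r},
$$
and define
$$
\varphi_n(p)=\int\frac{z}{z+p}\,d\nu_n(z),\qquad\varphi_n(\infty)=0.
$$
Then $\varphi_n$ is a strictly decreasing homeomorphism from $[0,\infty]$ onto $[0,1]$, and it is convex on $[0,\infty)$. Put
$$
T_n(\lambda,\mu)=\varphi_n\bigl(\varphi_n^{-1}(\lambda)+\varphi_n^{-1}(\mu)\bigr),\qquad g_n(\gamma,\lambda)=d_n\bigl(\gamma,\varphi_n^{-1}(\lambda)\bigr).
$$
Then $T_n$ is a continuous t-norm and $g_n$ is a schedule. Since we have only relabeled the prices, $R^{g_n,T_n}=R^{f_n,\Pi}$. By convexity,
$$
0\le\varphi_n(p+q)-\varphi_n(p'+q)\le\varphi_n(p)-\varphi_n(p')\qquad\text{for }p\le p',\ q\ge0.
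$$
So $T_n$ is $1$-Lipschitz in each argument. This use of convexity is familiar from the theory of copulas (Schweizer and Sklar, 1983).

\medskip
\emph{Step 3. For each $r$, the functions $g_n(\gamma_r,\cdot)$ are equicontinuous.} Fix $\varepsilon>0$, take $k$ from Step 1 for $\gamma_r$, and let $n$ be large enough for \eqref{relative}. Suppose that $g_n(\gamma_r,\lambda)-g_n(\gamma_r,\lambda')>\varepsilon$ with $\lambda'>0$. Let $p=\varphi_n^{-1}(\lambda)$ and $p'=\varphi_n^{-1}(\lambda')$. By \eqref{relative}, $p'>(1+1/k)p$. Hence, for $z\in(p,p']$,
$$
\frac z{z+p}-\frac z{z+p'}=\frac z{z+p}\cdot\frac{p'-p}{z+p'}\ge\frac12\cdot\frac{p'-p}{2p'}\ge\frac1{4(k+1)}.
$$
The left side is nonnegative for every $z>0$, and $\nu_n((p,p'])\ge2^{-r}\varepsilon/\gamma_r$. Integrating, we obtain
$$
\lambda-\lambda'\ge\frac{2^{-r}\varepsilon}{4(k+1)\gamma_r}.
$$
The same bound holds for $\lambda'=0$ by continuity, and it does not depend on $n$. The finitely many remaining functions are uniformly continuous, so the whole family is equicontinuous.

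\medskip
\emph{Step 4. The limit.} By the Arzel\`a--Ascoli theorem and a diagonal argument, there is a subsequence along which $T_n$ converges uniformly to some $T$, and $g_n(\gamma,\cdot)$ converges uniformly to some $f(\gamma,\cdot)$ for each dyadic $\gamma\ge0$. The defining properties of a t-norm pass to the limit, so $T$ is a continuous t-norm. Relabeling levels does not affect the bound in Lemma \ref{claims}. Therefore
$$
\|f(\gamma,\cdot)-f(\gamma',\cdot)\|\le\omega_L(|\gamma-\gamma'|)
$$
for dyadic $\gamma,\gamma'\le L$, and $f$ extends by continuity to a schedule.

Let $P$ have dyadic data, and let $x=R(P)$. For all large $n$, some $\lambda^n\in[0,1]^{\I}$ satisfies $x_j=g_n(c_j,T_n(\lambda^n_{\alpha(j)}))$ for all $j$ and equals $1$ on the issues that $x$ does not exhaust. Along a further subsequence, $\lambda^n$ converges. Its limit clears $P$ for $(f,T)$ with awards $x$. So $R=R^{f,T}$ on problems with dyadic data. Both rules satisfy CONT, and hence they coincide.
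\end{proof}

We next show that the rule determines its representation. Given $(f,T)$, write $\lambda\sim\lambda'$ if $f(\gamma,T(\lambda,\mu))=f(\gamma,T(\lambda',\mu))$ for all $\gamma$ and $\mu$. No award distinguishes two such levels. Call $(f,T)$ \emph{reduced} if $\lambda\sim\lambda'$ implies $\lambda=\lambda'$.

\begin{theorem}\label{unique}
Every constrained parametric rule is given by a reduced pair. Two reduced pairs $(f,T)$ and $(f',T')$ give the same rule if and only if there is an increasing homeomorphism $h$ of $[0,1]$ such that, for all $\gamma$, $\lambda$ and $\mu$,
$$
f(\gamma,\lambda)=f'(\gamma,h(\lambda))\quad\text{and}\quad h(T(\lambda,\mu))=T'(h(\lambda),h(\mu)).
$$
\end{theorem}

\begin{proof}
Given $(f,T)$, take a dense sequence $(\gamma_r,\mu_r)$ in $(0,\infty)\times[0,1]$. Let $\psi(\lambda)$ be the sum $\sum_r2^{-r}f(\gamma_r,T(\lambda,\mu_r))/\gamma_r$, divided by its value at $\lambda=1$. Then $\psi$ is a continuous nondecreasing map onto $[0,1]$ whose fibers are the classes of $\sim$. By associativity, $\lambda\sim\lambda'$ implies $T(\lambda,\mu)\sim T(\lambda',\mu)$. So we may define
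$$
\bar f(\gamma,\psi(\lambda))=f(\gamma,\lambda),\qquad\bar T(\psi(\lambda),\psi(\mu))=\psi(T(\lambda,\mu)).
$$
Both maps are continuous because $[0,1]$ is compact, and they form a reduced pair. This pair gives the same rule, since $\psi$ carries clearing vectors to clearing vectors with the same awards. The last argument also proves the ``if'' part.

Now let two reduced pairs give the same rule. We first find $h:[0,1]\to[0,1]$ such that
\begin{equation}\label{transfer}
f\bigl(\gamma,T(\lambda_1,\dots,\lambda_k)\bigr)=f'\bigl(\gamma,T'(h(\lambda_1),\dots,h(\lambda_k))\bigr)
\end{equation}
for all claims and all finite lists of levels. Each instance of \eqref{transfer} defines a closed subset of the compact product space $[0,1]^{[0,1]}$. So it suffices to satisfy finitely many instances. Let $\Gamma$ and $\Lambda$ be the finite sets of claims and levels that they involve, and let $k$ bound the lengths of their lists.

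For an integer $q\ge1$, create $kq$ issues for each level in $\Lambda$. Create one claimant for each combination of a claim in $\Gamma$ and a set of these issues. Compute the awards from the given levels by $(f,T)$, and choose the amounts so that all issues are exhausted. The rule selects these awards, so they also arise from a vector $\mu$ that clears the problem for $(f',T')$. Among the $kq$ issues created for $\lambda\in\Lambda$, there are $k$ whose $\mu$-levels lie in an interval of length $1/q$. Let $h_q(\lambda)$ be one of those $k$ levels. By the continuity of $f'$ and $T'$, any limit point of the sequence $(h_q)$ in $[0,1]^\Lambda$ satisfies the chosen instances. Thus $h$ exists.

If $\lambda<\lambda'$, then $f(\gamma,T(\lambda,\mu))<f(\gamma,T(\lambda',\mu))$ for some $\gamma$ and $\mu$, so \eqref{transfer} gives $h(\lambda)<h(\lambda')$. Exchanging the pairs gives a strictly increasing map $h'$ in the other direction. Put $g=h'\circ h$, and write $g^n$ for its iterates. For all $\gamma,\lambda,\mu$ and $n$, \eqref{transfer} gives
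\begin{align*}
&f\bigl(\gamma,T(\lambda,\mu)\bigr)-f\bigl(\gamma,T(g(\lambda),\mu)\bigr)\\
&\qquad=f\bigl(\gamma,T(g^n(\lambda),g^n(\mu))\bigr)-f\bigl(\gamma,T(g^{n+1}(\lambda),g^n(\mu))\bigr).
\end{align*}
Since $g$ is increasing, the sequence $g^n(\lambda)$ is monotone and converges. By uniform continuity, the right side tends to $0$. Hence $g(\lambda)\sim\lambda$, and $g$ is the identity. Likewise $h\circ h'$ is the identity, so $h$ is an increasing homeomorphism.

The first required identity is \eqref{transfer} with $k=1$. For the second, apply \eqref{transfer} to the lists $(T(\lambda,\mu),\rho)$ and $(\lambda,\mu,\rho)$, with $\rho$ arbitrary. As $h$ is onto, the levels $h(T(\lambda,\mu))$ and $T'(h(\lambda),h(\mu))$ are equivalent for $(f',T')$, and thus equal.
\end{proof}

\begin{proposition}\label{indep}
None of the five axioms in Theorem \ref{main} follows from the other four.
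\end{proposition}

\begin{proof}
The null rule fails only PEFF.

Three further examples maximize $\sum_jw_j\log(1+x_j)$ over $A(P)$, with positive weights.
\begin{itemize}
\item (No REP) Take $w_1=2$ and $w_j=1$ for $j\ne1$. This rule violates ETE.
\item (No CONT) Take $w_j=1$ if $c_j\le1$, and $w_j=2$ otherwise. One issue of amount $1$ is divided as $(1/2,1/2)$ for claims $(1,1)$, and as $(0,1)$ for claims $(1,1+\delta)$ with $\delta>0$.
\item (No CONS) Take $w_j=1+c_j+c(N)/|N|$. One issue of amount $27/4$ is divided as $(7/4,2,3)$ for claims $(4,5,9)$. When the third claimant leaves, $(1+x_1)/(1+x_2)$ changes from $11/12$ to $19/21$.
\end{itemize}
All three satisfy PEFF. The first two satisfy CONS, because a claimant's weight does not depend on the others. The last two satisfy REP, by strict concavity and averaging over copies. The first and third satisfy CONT by the maximum theorem, since a nonempty polyhedron with a fixed constraint matrix varies continuously with the right-hand side (Hoffman, 1952). For ETL, PEFF implies that in $K(n,n+1;\gamma,\gamma,e)$ the groups receive common awards $v$ and $e-v$. The ratio of their total weights tends to $1$, so $v\to e/2$.

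Finally, consider the rule that minimizes $\sum_j(c_j-x_j)^2$ among the feasible allocations with the largest total. The same arguments give PEFF, CONS, CONT and REP. For $0<e\le\gamma$, it awards $e$ to each member of the larger group in $K(n,n+1;\gamma,\gamma,e)$ and $0$ to the others. So it fails ETL.
\end{proof}

\section{Consequences of the characterization}\label{conseq}

We first return to the questions of Acosta-Vega et al. (2022b). Their \emph{non-manipulability by splitting} (NMS) requires that, when some claimants divide their claims among new claimants with the same issues, the awards of the parts add up to the original awards.

\begin{corollary}\label{ext}
Let $f_0$ be a schedule for which different levels give different functions $f_0(\cdot,\lambda)$, as in the three examples of Section \ref{model}. The rules that satisfy the five axioms and extend the parametric rule of $f_0$ are exactly the rules $R^{f,T}$ with
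$$
f(\gamma,\lambda)=f_0(\gamma,g(\lambda)),
$$
where $T$ is a continuous t-norm and $g$ is a continuous nondecreasing map of $[0,1]$ onto itself. When $g$ is the identity, different t-norms give different rules. Moreover, the five axioms and NMS characterize the rules $R^{f,T}$ with $f(\gamma,\lambda)=\gamma g(\lambda)$.
\end{corollary}

\begin{proof}
These rules clearly extend the parametric rule of $f_0$. Conversely, suppose that $R^{f,T}$ extends it, and fix $\lambda$. For any finite set of claims, the one-issue problem with amount $\sum_\gamma f(\gamma,\lambda)$ yields a level $\mu$ such that $f_0(\gamma,\mu)=f(\gamma,\lambda)$ on that set. By compactness, one level $\mu=g(\lambda)$ works for all claims. The assumption on $f_0$ makes $g$ unique and nondecreasing. The same argument with the schedules exchanged shows that $g$ is onto, and hence continuous.

Each pair $(f_0,T)$ is reduced. If two such pairs give the same rule, the map $h$ of Theorem \ref{unique} must be the identity, so their t-norms agree.

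If $f(\gamma,\lambda)=\gamma g(\lambda)$, splitting preserves clearing vectors, so NMS holds. Conversely, PEFF, ETE and NMS force the proportional rule on one-issue problems (Acosta-Vega et al., 2022b, Lemma 1), and the first part applies.
\end{proof}

Two further properties single out the minimum and the product. The first is the \emph{guaranteed minimum award} (GMA) of Acosta-Vega et al. (2022b). It requires $R_j(P)\ge\min_{i\in\alpha(j)}R_j(P_i)$ whenever $\alpha(j)\ne\varnothing$, where $P_i$ is the one-issue problem in which $N_i$ shares $e_i$.

The second says that a claimant who competes separately with very many others must yield to them. A rule satisfies \emph{overwhelming majority} (OM) if, for $0\le e\le\gamma+\gamma'$, the award of the single claimant in $K(1,n;\gamma,\gamma',e)$ tends to $\max\{0,e-\gamma'\}$ as $n\to\infty$. We borrow the name from voting theory (Myerson, 1995). CPA violates OM, since it gives the single claimant $1/2$ in $K(1,n;1,1,1)$ for every $n$.

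\begin{theorem}\label{two}
Let $R$ satisfy PEFF, CONS, CONT, REP and ETL.
\begin{enumerate}
\item[(a)] $R$ satisfies GMA if and only if $R=R^{f,\min}$ for some schedule $f$.
\item[(b)] $R$ satisfies OM if and only if it is additive.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\lambda$ clear $P$ for $(f,\min)$, and let $i$ have the lowest level in $\alpha(j)$. If $\lambda_i=1$, then $j$ is paid in full. Otherwise $e_i\le\sum_{k\in N_i}f(c_k,\lambda_i)$, so some level at most $\lambda_i$ clears $P_i$. In both cases GMA holds.

Conversely, let $R=R^{f,T}$ satisfy GMA. Let $\theta$ be the largest level for which $y=(f(c_j,\theta))_{j\in N}$ is feasible. Each $P_i$ is cleared by some level at least $\theta$. So both $R$ and $R^{f,\min}$ award at least $y$. If $\theta=1$, they coincide. Otherwise $y$ exhausts an issue $i$ with $N_i\ne\varnothing$, and both rules agree with $y$ on $N_i$. Remove these claimants, and conclude by CONS and induction on $|N|$.

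(b) For an additive rule, $K(1,n;\gamma,\gamma',e)$ is cleared by a common level $\lambda_n$ with $f(\gamma,(\lambda_n)^n)+f(\gamma',\lambda_n)=e$. The first summand is the award of the single claimant, and it is at least $\max\{0,e-\gamma'\}$. Along a subsequence on which $\lambda_n$ converges, this award tends to $e-\gamma'$ if the limit is $1$, and to $0$ otherwise. This gives OM.

Conversely, let $R^{f,T}$ satisfy OM, and let $\theta$ be idempotent. Suppose that $f(\gamma,\theta)>0$ and $f(\gamma',\theta)<\gamma'$ for some claims $\gamma$ and $\gamma'$. With $e=f(\gamma,\theta)+f(\gamma',\theta)$, the common level $\theta$ clears $K(1,n;\gamma,\gamma',e)$ for every $n$. The single claimant then always receives $f(\gamma,\theta)>\max\{0,e-\gamma'\}$, contrary to OM.

So each idempotent either pays nothing on every claim or pays every claim in full. Let $a$ be the largest of the first kind and $b$ the smallest of the second. Then $(a,b)$ is a maximal interval without idempotents. With $\tau$ as in \eqref{gen}, the function $\tilde f(\gamma,\mu)=f(\gamma,\tau(-\log\mu))$ is a schedule. Let the prices $p$ clear $P$ for $(\tilde f,\Pi)$. Put $\lambda_i=\tau(p_i)$ if $p_i>0$, and $\lambda_i=1$ otherwise. By \eqref{gen}, $\min\{b,T(\lambda_S)\}=\tau(p(S))$ for every set $S$ of issues. Since $f(\gamma,\cdot)$ is constant on $[b,1]$, the vector $\lambda$ clears $P$ for $(f,T)$ with the same awards. Hence $R^{f,T}=R^{\tilde f,\Pi}$.
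\end{proof}

Note that $g(\min_i\lambda_i)=\min_ig(\lambda_i)$ for the maps $g$ of Corollary \ref{ext}, so $g$ has no effect when $T=\min$. Hence the Talmud rule has infinitely many extensions satisfying the five axioms, and exactly one of them satisfies GMA.

Our last result shows that dropping ETL adds only limits of rules that we have already described.

\begin{theorem}\label{closure}
A rule satisfies PEFF, CONS, CONT and REP if and only if some sequence of additive rules converges to it, for each fixed $(\I,N,\alpha)$, uniformly on bounded sets of amounts and claims.
\end{theorem}

\begin{proof}
The four axioms are preserved under this convergence. For PEFF, use the fact that being paid in full or claiming an exhausted issue is a closed condition.

For the converse, fix $(\I,N,\alpha)$. We first prove an estimate in the spirit of Hoffman (1952). There is a constant $C$ such that, for every schedule $f$, the awards $x$ and $x'$ of $R^{f,\Pi}$ at $(E,c)$ and $(E',c')$ satisfy
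\begin{equation}\label{lip}
\|x-x'\|\le C\bigl(\|E-E'\|+\eta\bigr),\qquad\eta=\max_j\|f(c_j,\cdot)-f(c'_j,\cdot)\|.
\end{equation}
By continuity, we may assume that all amounts are positive, so that the clearing prices $p$ and $p'$ are finite. Let $s$ and $s'$ be the vectors of unused amounts. Put $y_j=f(c_j,\exp(-p'(\alpha(j))))$, so that $\|y-x'\|\le\eta$. Define a linear map $\Phi:\R^N\times\R^{\I}\to\R^{\I}$ by $\Phi(v,w)_i=v(N_i)+w_i$. Then
$$
\|\Phi(x-y,s-s')\|\le\|E-E'\|+|N|\eta.
$$
Let $Z$ be the closed cone of vectors each of whose coordinates is zero or has the sign of the corresponding coordinate of $(x-y,s-s')$. If $(v,w)\in Z$ and $\Phi(v,w)=0$, then
$$
\sum_jv_j\bigl(p(\alpha(j))-p'(\alpha(j))\bigr)+\sum_iw_i(p_i-p'_i)=0.
$$
The terms of the second sum are nonpositive by \eqref{clear}. By the monotonicity of $f$, a term of the first sum is negative unless $v_j=0$. So $v=0$, and then $w=0$. By compactness, $\|\Phi\|$ is bounded away from zero on the unit vectors of $Z$. There are only finitely many possible cones $Z$, and \eqref{lip} follows.

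Now let $R$ satisfy the four axioms, and take $f_n$ as in Section \ref{char}. Let the claims and amounts $(E,c)$ be at most an integer $L$, and round them down to $(\bar E,\bar c)$ in $G_n$. For large $n$, the rules $R$ and $R^{f_n,\Pi}$ agree at $(\bar E,\bar c)$. Since $f_n$ is affine in the claim between points of $G_n$, Lemma \ref{claims} and \eqref{lip} give
$$
\|R^{f_n,\Pi}(E,c)-R(\bar E,\bar c)\|\le C\bigl(2^{1-n}+\omega_L(2^{-n})\bigr).
$$
As $R$ is uniformly continuous on bounded sets, the convergence follows.
\end{proof}

\section{Conclusions}\label{conc}

With one issue, a rule that satisfies Young's axioms is described by a schedule. With crossed claims, and under the five axioms of Theorem \ref{main}, the description needs one more object, a continuous t-norm, which says how the scarcities of several issues combine. Under the minimum only a claimant's scarcest issue counts, as in CPA and max-min fairness. Under the product the prices of her issues add up, as in network utility maximization. Non-manipulability by splitting restricts the schedule but leaves the t-norm free. It is the guaranteed minimum award that selects CPA among the proportional rules.

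Two questions remain open. We do not know whether REP can be weakened to ETE in Theorem \ref{main}, as it can when there is one issue. Also, the rules that fail only ETL, such as the last example in Proposition \ref{indep}, are described here as limits, and an explicit parametrization of them would be of interest.

\begin{thebibliography}{99}
\bibitem{a1} Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2022a). Multi-issue bankruptcy problems with crossed claims. \emph{Annals of Operations Research} 318, 749--772.
\bibitem{a2} Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2022b). On proportionality in multi-issue problems with crossed claims. arXiv:2202.09877.
\bibitem{a3} Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2022c). On priority in multi-issue bankruptcy problems with crossed claims. arXiv:2205.00450.
\bibitem{af} Afriat, S.N. (1967). The construction of utility functions from expenditure data. \emph{International Economic Review} 8, 67--77.
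\bibitem{am} Aumann, R.J., Maschler, M. (1985). Game theoretic analysis of a bankruptcy problem from the Talmud. \emph{Journal of Economic Theory} 36, 195--213.
\bibitem{bg} Bertsekas, D., Gallager, R. (1992). \emph{Data Networks}, 2nd ed. Prentice Hall.
\bibitem{bwz} Borst, S.C., Walton, N.S., Zwart, A.P. (2012). Network iso-elasticity and weighted $\alpha$-fairness. arXiv:1201.2292.
\bibitem{cbh} Calleja, P., Borm, P., Hendrickx, R. (2005). Multi-issue allocation situations. \emph{European Journal of Operational Research} 164, 730--747.
\bibitem{cs} Csisz\'ar, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. \emph{Annals of Statistics} 19, 2032--2066.
\bibitem{ho} Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.
\bibitem{ka} Kaminski, M.M. (2006). Parametric rationing methods. \emph{Games and Economic Behavior} 54, 115--133.
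\bibitem{kmt} Kelly, F.P., Maulloo, A.K., Tan, D.K.H. (1998). Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{Journal of the Operational Research Society} 49, 237--252.
\bibitem{kmp} Klement, E.P., Mesiar, R., Pap, E. (2000). \emph{Triangular Norms}. Kluwer.
\bibitem{le} Lensberg, T. (1987). Stability and collective rationality. \emph{Econometrica} 55, 935--961.
\bibitem{li} Ling, C.H. (1965). Representation of associative functions. \emph{Publicationes Mathematicae Debrecen} 12, 189--212.
\bibitem{mw} Mo, J., Walrand, J. (2000). Fair end-to-end window-based congestion control. \emph{IEEE/ACM Transactions on Networking} 8, 556--567.
\bibitem{msh} Mostert, P.S., Shields, A.L. (1957). On the structure of semigroups on a compact manifold with boundary. \emph{Annals of Mathematics} 65, 117--143.
\bibitem{mse} Moulin, H., Sethuraman, J. (2013). The bipartite rationing problem. \emph{Operations Research} 61, 1087--1100.
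\bibitem{my} Myerson, R.B. (1995). Axiomatic derivation of scoring rules without the ordering assumption. \emph{Social Choice and Welfare} 12, 59--74.
\bibitem{on} O'Neill, B. (1982). A problem of rights arbitration from the Talmud. \emph{Mathematical Social Sciences} 2, 345--371.
\bibitem{ss} Schweizer, B., Sklar, A. (1983). \emph{Probabilistic Metric Spaces}. North-Holland.
\bibitem{th} Thomson, W. (2019). \emph{How to Divide When There Isn't Enough}. Cambridge University Press.
\bibitem{yo} Young, H.P. (1987). On dividing an amount according to individual claims or liabilities. \emph{Mathematics of Operations Research} 12, 398--414.
\end{thebibliography}

\end{document}
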